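# Learning Regions of Attraction with Gaussian Processes: A Doubly Exponential Lower Bound and How Small Feedback Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) models are widely used to learn the region of attraction (ROA) of a nonlinear system from safe experiments. Existing guarantees hold up to a robustness margin, and they leave open how many measurements are needed to learn the true ROA. We study this question for a system drawn from the GP prior itself, with no margin assumption. In dimension three and higher, and for every smooth prior with full support, each learner makes an error of fixed volume with probability at least $c/(\log\log n)^2$ after $n$ measurements, even if it ignores safety. Confidence $1-\delta$ therefore requires $\exp\exp(c\delta^{-1/2})$ measurements. The dimension threshold is sharp: in the plane, polynomially many safe measurements suffice. Finally, an arbitrarily small feedback correction through a single input removes the obstruction in every dimension. With it, polynomially many safe measurements certify a set that contains every state of the true ROA whose trajectory keeps clear of the state constraint.

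## I. Introduction

The region of attraction (ROA) consists of the states from which a controller returns a system to its equilibrium. Berkenkamp, Moriconi, Schoellig and Krause [1] proposed to learn it on the real system, by modeling the unknown dynamics as a Gaussian process (GP) and measuring only at states that are already certified. They proved that a level set of a fixed Lyapunov function is found up to a prescribed margin.

The underlying question is how much data it takes to learn the *true* ROA. A bound in terms of a margin does not answer it, since the margin of the real system is unknown. A worst-case analysis does not help either, since a system at a bifurcation may have no margin at all. The GP suggests a third formulation, which also underlies the experiment in [1]: the system is a sample from the prior. The dynamics can then be learned at a polynomial rate, and one may expect the same of the ROA. We show that this is true in the plane and false by two exponentials in higher dimensions.

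*Related work:* The method of [1] builds on GP optimization [2], [3]. It has been extended to policy updates [4] and to neural Lyapunov functions [5]. Recent algorithms explore continuous domains and unknown dynamics in finite time, up to a tolerance [6], [7]. Our results concern how small such a tolerance has to be.

Known impossibility results are of worst-case type. They include minimax bounds for sampling-based reachability [8] and systems with noncomputable basins [9]. In physics, fractal basin boundaries are known to turn uncertainty about the initial state into a power-law uncertainty about the outcome [10]. The mechanism behind our lower bound is the superpersistent chaotic transient of Grebogi, Ott and Yorke [11]. We construct a version with estimates that are uniform over an open set of smooth flows, and derive its statistical consequences. Our upper bounds use rotated vector fields [12], the principle that small inputs control chaos [13], and a codimension count of the kind used for generic observability [14].

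*Our contribution:* We prove three results.

1. In dimension $q\ge3$, learning the ROA with confidence $1-\delta$ takes at least $\exp\exp(c\delta^{-1/2})$ measurements. This holds for every prior mean and every kernel with full support, and even for deciding whether one given state is safe (Theorem 1).
2. In dimension two, when the prior model lies in the kernel's function space, a safe algorithm learns the ROA up to volume $\delta$ from $\delta^{-C}$ measurements (Theorem 2).
3. In any dimension, with one scalar input of size $\eta$, the same algorithm certifies a set that covers the ROA from $(\eta\delta)^{-C}$ measurements. It omits only trajectories that pass within $\eta$ of the state constraint (Theorem 3).

To our knowledge, these are the first bounds on the sample complexity of the true ROA under a GP prior.

## II. Problem Statement

Let $q\ge2$. Let $\mathcal X\subset\mathbb R^q$ be the open unit ball and $\mathcal D$ the closed ball of radius two. The system is
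$$\dot x=F(x)+bu,\qquad F=f+g. \tag{1}$$
Here $f$ is the known model of the closed loop under a given controller, and $g$ is the model error. The unit vector $b$ is known. The scalar correction $u$ is zero unless stated otherwise. We write $C^r_0$ for the space of $C^r$ vector fields on $\mathcal D$ that vanish at the origin.

**Assumption 1.** For some $r\ge2$, we have $f\in C^r_0$, and $g$ is a random element of $C^r_0$ whose components are independent, centered GPs with kernel $k$. The reproducing kernel Hilbert space $\mathcal H$ of $g$ is dense in $C^r_0$.

An example is the product of a linear kernel with a Matérn kernel of order $\nu>r$, the type of kernel used in [1]. The Matérn factor may be replaced by a squared exponential. Let $\mathbb P_0$ denote probability under Assumption 1.

**Assumption 2.** An initial safe set $\mathcal S_0=\{|x|<r_0\}$ with $0<r_0<1$ is known. That is, $F$ is conditioned on the event
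$$E=\{x^{\mathrm T}F(x)\le-|x|^2\text{ for all }x\in\mathcal S_0\}.$$

We write $\mathbb P=\mathbb P_0(\cdot\mid E)$. The ROA $\mathcal R$ is the set of states whose trajectory stays in $\mathcal X$ and converges to the origin.

**Assumption 3.** A measurement at $x$ returns $F(x)+\omega$, with independent noise $\omega\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$.

A *learner* knows the prior, chooses measurement states in $\mathcal D$ adaptively, possibly at random, and returns a set $\mathcal S$. As in [1], we do not model the transfer between measurement states.

The symbols $c,C$ denote positive constants that may depend on the problem data. Constants in the exponent of a power of $\delta$ or $\eta$ depend only on $q$, and in Lemma 2 on the polynomial.

## III. Gaussian Processes

Let $\mu_n(x)$ be the posterior mean of $g(x)$ under $\mathbb P_0$ after $n$ measurements. Let $\sigma_n(x)$ be the posterior standard deviation of each component. We use the following standard facts.

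**Lemma 1.**

(i) $\mathbb P_0(\|F\|_{C^r}>L)\le Ce^{-cL^2}$.

(ii) Every nonempty open subset of $C_0^r$ has positive probability.

(iii) For each nonzero $h\in\mathcal H$, we have $g=g'+\xi h$, where $\xi\sim\mathcal N(0,\|h\|_{\mathcal H}^{-2})$ is independent of $g'$.

(iv) If $f\in\mathcal H$, then $\mathbb P_0(f+g\in\mathcal Y)\le C\,\mathbb P_0(g\in\mathcal Y)^{1/2}$ for all measurable $\mathcal Y$.

*Proof.* These follow from Fernique's theorem, the support theorem, orthogonal projection, and the Cameron–Martin formula with the Cauchy–Schwarz inequality; see [15]. ∎

The event $E$ contains a neighborhood of the field $-2x$. Hence $\mathbb P_0(E)>0$ and $\mathbb P\le C\,\mathbb P_0$.

Let $\mathcal A=\{r_0/2\le|x|\le1\}$. Let $J_xF$ be the vector of derivatives of $F$ at $x$ of orders $0,\dots,m$.

**Lemma 2.** Let $m<r$, and let $p$ be a polynomial in these derivatives whose real zero set $Z$ is nonempty and has codimension at least $q+1$. For small $\delta$, with $\mathbb P_0$-probability at least $1-\delta$,
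$$\|F\|_{C^r}\le\log(1/\delta)\quad\text{and}\quad|p(J_xF)|\ge\delta^C\ \text{ for all }x\in\mathcal A.$$

*Proof.* Put $L=\log(1/\delta)$. By Lemma 1(i), the first bound fails with probability at most $\delta/2$. When it holds, $x\mapsto J_xF$ is bounded by $CL$ and is $CL$-Lipschitz.

By Assumption 1, $J_xF$ is a nondegenerate Gaussian vector for $x\ne0$. By compactness, its density is bounded uniformly on $\mathcal A$. For $\rho\le1$, the $\rho$-neighborhood of $Z$ in a ball of radius $CL$ has volume at most $CL^C\rho^{q+1}$ [16]. A union bound over a $\delta^2$-net of $\mathcal A$ shows that $\operatorname{dist}(J_xF,Z)\ge\delta^2$ on $\mathcal A$, except with further probability
$$CL^C\delta^{-2q}\delta^{2(q+1)}\le\delta/2.$$
Finally, every polynomial with nonempty real zero set $Z$ satisfies $|p(J)|\ge c\operatorname{dist}(J,Z)^C(1+|J|)^{-C}$ [17]. ∎

## IV. Limits of Learning

In this section $q\ge3$. We construct a chaotic system in which the only route to the origin is a channel that opens when a parameter $\theta$ becomes positive. Passing the channel takes at least about $\theta^{-1/2}$ steps, and at each step most trajectories are thrown out of it. The chaotic transient is thus exponentially long, and its outcome is doubly exponentially sensitive to $\theta$. Since only one parameter has to be small, the prior cannot make this situation very unlikely.

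### A. Construction

*The map.* There is a smooth, compactly supported diffeomorphism $P_*$ of an open disc with a topologically mixing hyperbolic attractor $\Omega$, whose stable and unstable directions are one-dimensional [18], [19]. After passing to an iterate and making a $C^1$-small change, we may assume the following.

- The attractor has a compact neighborhood $U$ in its basin with $P_*(U)\subset\operatorname{int}U$.
- The hyperbolic splitting extends continuously to $U$. We measure a vector by the larger of its two components. The cones in which the unstable component dominates are strictly invariant, and their vectors are expanded by a factor of at least 200.
- Near a fixed point in $\Omega$, we have $P_*(v,s)=(\lambda v,\kappa s)$ with $\lambda\ge200$ and $0<\kappa\le1/4$.

After rescaling, the last formula holds on an arbitrarily large box inside $P_*(U)$, on which the splitting and the norm are arbitrarily close to the coordinate ones. Homoclinic points accumulate at the fixed point along its stable axis, so we may also arrange that $(0,5)\in\Omega$.

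A curve tangent to the cones is called *unstable*. Its iterates approach unstable leaves of $\Omega$ uniformly, and long pieces of these leaves are uniformly dense in $\Omega$. Hence there is an $N$ with the following property.

**(M)** Every unstable curve of length one contains a point that $P_*^N$ maps to within $1/20$ of $(0,5)$.

We now modify $P_*$ along the stable direction, in the manner of Smale's derived-from-Anosov construction [19]. Choose a smooth $\Psi$ with $0<\Psi'\le2$ such that:

- $\Psi(s)=\kappa s$ for $s\le1/4$ and for large $s$;
- $\Psi(s)<s$ for $s>0$, $s\ne1$;
- $\Psi(1)=1$ and $\Psi''(1)<0$.

Let $\chi$ be a cutoff that equals one on $[-2,2]$ and is supported in $(-3,3)$. For small $a>0$, put $\psi(s)=a\Psi(s/a)$ and
$$P_0(v,s)=\big(\lambda v,\ \kappa s+\chi(v)(\psi(s)-\kappa s)\big)$$
on the box, and $P_0=P_*$ elsewhere. This is a diffeomorphism. It differs from $P_*$ by $O(a)$, and on the box its off-diagonal derivative is $O(a)$. We fix $a$ so small that $P_0$ strictly preserves the cones, expands them by more than 100, and satisfies (M) with distance less than $1/10$. The point $(0,a)$ is a saddle-node of $P_0$.

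*The flow.* The map $P_0$ is isotopic to the identity. It is therefore the time-one map of a smooth field $Y_\varphi$ that is 1-periodic in $\varphi$ and vanishes for $0\le\varphi\le1/2$. Add the equations $\dot\varphi=1$ and $\dot z=-z$, with $z$ in a ball of $\mathbb R^{q-3}$. Embed the resulting solid torus in $\mathcal X$, and extend the flow to a smooth field $G_0$ on $\mathcal D$. On the section $\varphi=0$ we write $y=(v,s,z)$.

Put $s_0=a/4$. For a small $\rho\ll\kappa^4s_0$, define the strip, the gate and the two cores by
$$\Sigma=\{|v|\le2\rho,\ |z|\le\rho,\ \kappa^4s_0\le s\le9\},\qquad\mathcal G=\Sigma\cap\{s\le s_0\},$$
$$K_\pm=\Sigma\cap\{0.9\rho\le\pm v\le\rho,\ \kappa^3s_0\le s\le s_0/2\}.$$
Let $e_\pm$ be the center of $K_\pm\times\{\varphi=1/4\}$. Let $\chi_\pm$ be a cutoff that equals one near this set and is supported within $\rho/20$ of it. In the coordinates $x=(y,\varphi)$, put
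$$F_0=(1-\chi_+-\chi_-)G_0-2\chi_+\,(x-e_+)-2\chi_-\,(x-e_-).$$
The box $K_\pm\times[0,1/4]$ is forward invariant, and in it $\varphi$ increases to $1/4$. Thus all trajectories from $K_\pm$ converge to the sink $e_\pm$.

Let $U'\subset U$ be a small compact neighborhood of $P_0(U)$. Let $\mathcal O\subset\mathbb R^q$ be a small ball around a point of the section with $z=0$ and planar coordinate in $\operatorname{int}U\setminus U'$. By a compactly supported diffeomorphism of $\mathcal X$, we map a small ball around $e_+$ by a similarity onto a ball slightly larger than $\mathcal S_0$. By a second one, supported off this ball, we move the center of $\mathcal O$ to any prescribed state $x_0$ with $r_0<|x_0|<1$.

Now $F_0=-2x$ on $\mathcal S_0$. Every field near $F_0$ in $C^2_0$ belongs to $E$. For such a field, $K_+\subset\mathcal R$ and $K_-\cap\mathcal R=\emptyset$.

*The perturbations.* For a direction $h$ and a small $w\in C_0^2$, let $P_{w,\theta}$ be the return map of $G_0+w+\theta h$. It maps $U\times\{|z|\le\rho\}$ into $U'\times\{|z|\le\rho\}$. For $x\in\mathcal O$, let $y_j(\theta)$ be the position after lap $j\ge1$, and put $c_j(\theta)=(y_j(\theta),\theta)$. The trajectory of $F_0+w+\theta h$ is the same until a lap begins within $\rho/10$ of a core.

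Let $h_1$ be a smooth field that is supported near $\{(0,a,0)\}\times\{0.1\le\varphi\le0.4\}$ and points in the direction $-s$. Extend the cones to the $(y,\theta)$-space by requiring that $|dz|$ and $|d\theta|$ be at most $\iota$ times the unstable component. For $h=h_1$ and small $\iota<1$, the map $\mathbf P(y,\theta)=(P_{w,\theta}(y),\theta)$ strictly preserves these cones over $U'$ and expands them by at least 100.

Let $h_2$ push in the unstable direction during the part $0.1\le\varphi\le0.4$ of the first lap from $\mathcal O$. We choose its support to avoid all laps that begin over $U'$. For $h=h_1+Mh_2$ with $M$ large, the tangent $c_1'$ lies strictly inside the cone. These conditions are open, so Assumption 1 lets us replace $h$ by a $C^2$-close element of $\mathcal H$. We fix this $h$.

Consider the equations
$$P_{w,\theta}(y)=y,\qquad\det(DP_{w,\theta}(y)-I)=0.$$
For $w=0$ they are solved by $y=(0,a,0)$, $\theta=0$. Their Jacobian in $(y,\theta)$ is invertible there, because $\psi''(a)\ne0$ and the $s$-component of $\partial_\theta P$ is negative. So every small $w$ has a nearby solution $(y_*,\theta_*)$, with $\theta_*=O(\|w\|_{C^2})$.

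From now on we measure $\theta$ from $\theta_*$, and put
$$F_\theta=F_0+w+(\theta_*+\theta)h.$$
All estimates below are uniform in $x\in\mathcal O$ and in small $w$.

### B. Sensitivity to the model

**Lemma 3.** Let $\rho$, and then $w$ and $\theta>0$, be small enough.

(i) An orbit that starts in $\Sigma$ and keeps $|v|\le2\rho$ reaches $\mathcal G$ within $C/\theta$ steps.

(ii) Before its first visit to $\mathcal G$, an orbit from $\mathcal O$ spends at least $c/\sqrt\theta$ consecutive steps in $\Sigma$. At that visit, $s\ge\kappa s_0/2$.

*Proof.* Take affine coordinates $\bar y=(\bar v,\bar s,\bar z)$, centered at $y_*$ and close to $(v,s-a,z)$, in which the derivative at the saddle-node is block diagonal. Its blocks are a number at least 3, the number 1, and a matrix of norm at most $1/2$.

Put $Q=\bar v^2+|\bar z|^2$, and let $\Delta$ denote the change in one step. On a ball $|\bar y|\le4d$, with $d$ small and independent of $\rho$, Taylor's formula gives
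$$-C(\theta+\bar s^2)-Q\le\Delta\bar s\le-c(\theta+\bar s^2)+Q,$$
$$\Delta(\bar v^2-|\bar z|^2)\ge\tfrac34Q-C(|\bar y|^3+\theta|\bar y|+\theta^2).$$
Define $V_\pm=\bar s\pm4(\bar v^2-|\bar z|^2)$. For small $d$ and $\theta$ the error terms are absorbed. Since $\bar s^2\le2V_+^2+32Q^2$, we obtain
$$\Delta V_-\le-c\theta,\qquad\Delta V_+\ge-C(\theta+\bar s^2)+Q\ge-C(\theta+V_+^2). \tag{2}$$

Take $\rho\le d^2$. In $\Sigma$, the coordinate $s$ drops by a fixed amount per step when $|s-a|\ge d$. It changes by less than $d/10$ when $|s-a|\le3d$. An orbit cannot jump over $\mathcal G$, since a point with $s>s_0$ is mapped to one with $s\ge\kappa s_0/2$. With the first inequality in (2), this proves (i).

For (ii), recall that the planar part of the return map is close to the diffeomorphism $P_0$. Hence the predecessor of an orbit point in $\Sigma\cap\{s\le a+3d\}$ lies in $\Sigma$. The orbit starts outside the box, so it must have descended inside $\Sigma$ from $s>a+3d$ to $\mathcal G$. This gives the bound on $s$.

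During the descent, $V_+$ passes from above $d$ to below $-d$ while (2) holds. By (2), it can at most halve in one step while it exceeds $\sqrt\theta$. It drops by at most $C\theta$ per step in $[-\sqrt\theta,\sqrt\theta]$. The descent therefore takes at least $c/\sqrt\theta$ steps. ∎

The next lemma is the usual distortion estimate, applied to curves parameterized by the model.

**Lemma 4.** We have $|c_j'|\ge100^{j-1}$. On any arc of $c_j$ of bounded length, $|c_j'|$ varies by a bounded factor, uniformly in $j$.

*Proof.* The first claim follows from the cone conditions. The tangents $c_i'$ lie uniformly inside the cones. Thus, if $|e|\le c|c_i'|$, both $c_i'\pm e$ lie in one half-cone, and so do their images. On a half-cone the norm is a linear functional. It follows that $\|D\mathbf P^{j-i}(c_i)\|\le C|c_j'|/|c_i'|$. Differentiating $c_{i+1}=\mathbf P(c_i)$ twice then gives
$$|c_j''|\le C|c_j'|\sum_{i\le j}|c_i'|\le C|c_j'|^2.$$
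Hence the logarithm of the Euclidean speed is Lipschitz in arc length. ∎

We can now show that the fate of $x$ alternates on extremely short intervals of models.

**Lemma 5.** There is a $c_0>0$ with the following property. Let $n$ be large, $0<\mu\le c_0(\log\log n)^{-2}$, and $W=[\mu/2,\mu]$. Then $W$ contains disjoint intervals $I$, each of length at most $1/n$ and of total length at least $c\mu$, such that both
$$\{\theta\in I:x\in\mathcal R(F_\theta)\}\quad\text{and}\quad\{\theta\in I:x\notin\mathcal R(F_\theta)\}$$
have measure at least $c|I|$.

*Proof.* Let $j(\theta)$ be the first $j$ with $y_j(\theta)\in\mathcal G$.

*Almost every orbit reaches the gate.* Take an arc of length three of some curve $c_j(W)$, and apply (M) to its middle third. The $N$-th image of the arc then contains a graph over $|v|\le2\rho$ that lies in $\Sigma$. Iterate this graph, and retain at each step the part over $|v|\le2\rho$. By Lemma 3(i), all points retained for $C/\mu$ steps have visited $\mathcal G$. By Lemma 4, they correspond to a fraction at least $c(\mu)>0$ of the parameter interval of the arc.

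Every $\theta\in W$ lies in arbitrarily short parameter intervals of this kind. So the set $\{j(\theta)=\infty\}$ has no Lebesgue density point and is null.

*Few orbits reach it early.* Put $J=\lceil\log n\rceil$ and $m=\lfloor c/\sqrt\mu\rfloor$. If $j(\theta)\le J$, then by Lemma 3(ii) there is an $i\le J$ with $y_i,\dots,y_{i+m}\in\Sigma$.

Each point of $c_i(W)$ over $\Sigma$ lies on a maximal subarc that is a graph over part of $|v|\le1$. These subarcs have disjoint parameter intervals. Each has length at least $1/2$, unless it is the whole curve. On each, the points that keep $|v|\le1$ for $m$ steps form an arc of length at most $C\,100^{-m}$, because its $m$-th image is again such a graph. Lemma 4 yields
$$|\{\theta\in W:j(\theta)\le J\}|\le CJ\,100^{-m}\le\mu/10,$$
provided that $c_0$ is small.

*Both fates occur.* Let $\theta$ lie in the middle half of $W$, with $J<j=j(\theta)<\infty$. Let $I\ni\theta$ be the interval on which $c_j$ is a graph over $|v|\le2\rho$. Since $j>\max(J,m)$, Lemma 4 gives $|I|\le1/n$ and $I\subset W$.

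For $i<j$, the arc $y_i(I)$ has length at most $\rho/10$ and contains a point outside $\mathcal G$. It therefore stays farther than $\rho/10$ from the cores. By Lemma 3(ii), the arc $y_{j+1}(I)$ crosses $|v|\le2\rho$ with $\kappa^3s_0<s<s_0/2$. By Lemma 4, it meets each of $K_\pm$ for a fraction at least $c$ of $I$.

For these parameters, $y_j$ has $|v|\le\rho/50$, so it is also far from the cores. Hence the trajectory of $F_\theta$ itself arrives in $K_\pm$, which decides its fate.

The intervals $I$ cover a set of measure at least $\mu/4-\mu/10$. Vitali's covering lemma gives the disjoint family. ∎

**Theorem 1.** Let $q\ge3$, let Assumptions 1–3 hold, and let $x_0$ be any state with $r_0<|x_0|<1$. There are $c,v_0>0$ such that, for all large $n$, every learner with $n$ measurements satisfies
$$\mathbb P(x_0\in\mathcal S\triangle\mathcal R)\ge\frac{c}{(\log\log n)^2},\qquad
\mathbb P\big(\operatorname{vol}(\mathcal S\triangle\mathcal R)\ge v_0\big)\ge\frac{c}{(\log\log n)^2}.$$
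In particular, reducing either probability to a small $\delta$ requires $n\ge\exp\exp(c\,\delta^{-1/2})$.

*Proof.* Put $\mu=c_0(\log\log n)^{-2}$. Fix a small $w$ and $x\in\mathcal O$, and let $\mathbb P_\theta$ be the law of the experiment under $F_\theta$.

Suppose that $\theta,\theta'$ lie in one interval of Lemma 5. By the chain rule, the Kullback–Leibler divergence between $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ is at most $\|h\|_\infty^2/(2\sigma^2n)$. For large $n$, their total variation distance is thus at most $1/2$. If $x$ has different fates under the two models, the two error probabilities sum to at least $1/2$. Averaging over such pairs and summing over the intervals gives
$$\int_W\mathbb P_\theta(x\in\mathcal S\triangle\mathcal R)\,d\theta\ge c\mu. \tag{3}$$
Integrate (3) over $x\in\mathcal O$. Since the misclassified volume in $\mathcal O$ is at most $\operatorname{vol}\mathcal O$, there is a $v_0>0$ with
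$$\int_W\mathbb P_\theta\big(\operatorname{vol}(\mathcal S\triangle\mathcal R)\ge v_0\big)\,d\theta\ge c\mu. \tag{4}$$

Now write $F=f+g'+\xi h$ as in Lemma 1(iii). By Lemma 1(ii), with a positive probability independent of $n$, the field $g'$ admits a number $|\xi_0|\le C$ for which $w=f+g'+\xi_0h-F_0$ is as small as required. Given such a $g'$, the density of $\xi$ on $\xi_0+\theta_*+W$ is at least $c$. All the corresponding fields belong to $E$. Integrating (3), with $x=x_0$, and (4) over $g'$ proves the theorem. ∎

The theorem places no restriction on where the learner measures or how it computes. No choice of Lyapunov function, confidence bound or sampling rule can avoid it.

## V. Active Learning

Both upper bounds use one algorithm. It samples where the variance is large, as in [1], but it does not use a fixed Lyapunov function. Its parameters are an accuracy $\epsilon$ and an input bound $\eta\in[0,1]$.

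Put $\Lambda=\log(1/\epsilon)$, and fix a grid in $\mathcal D$ with covering radius $\epsilon^2$. Let $\mathcal M_n$ be the set of $\Lambda$-Lipschitz fields $H$ on $\mathcal D$ with $|H|\le\Lambda$ and
$$|H-f-\mu_n|\le\Lambda\sigma_n\quad\text{on the grid}.$$
Put $\mathcal C^0=\mathcal S_0$. Obtain $\mathcal C^{j+1}$ from $\mathcal C^j$ by adding each state from which a single input signal with $|u|\le\eta$ takes all models in $\mathcal M_n$ to $\mathcal C^j$, at a common time and without leaving $\mathcal X$. The certified set is
$$\mathcal S_n=\bigcup_j\mathcal C^j. \tag{5}$$
It is open, since $\mathcal M_n$ is compact. The feedback $\pi_n$ applies such a signal for the least possible $j$, reads the state, and repeats. It sets $u=0$ once $\mathcal S_0$ is reached.

> **Algorithm 1.** For $n=0,1,\dots$:
> 1. Compute $\mathcal S_n$ and $\pi_n$ from (5).
> 2. If $\sigma_n\le\epsilon/\Lambda$ on $\mathcal S_n$, return $\mathcal S=\mathcal S_n$ and $\pi_n$.
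> 3. Otherwise, measure at a state of $\mathcal S_n$ with $\sigma_n>\epsilon/\Lambda$.

A run is *safe* if every $\pi_n$ steers the true system from every state of $\mathcal S_n$ to the origin within $\mathcal X$. For $\eta=0$ this means that $\mathcal S_n\subseteq\mathcal R$ for all $n$.

A state $x$ is *$\epsilon$-recoverable* if there are an integer $T$ and a rule with the following property. The rule chooses the input on $[j,j+1]$, bounded by $\eta$, from $j$ and the state at time $j$. Under it, every solution of
$$\dot y=F(y)+bu+d(t),\qquad y(0)=x,\qquad|d(t)|\le\epsilon,$$
stays in $\mathcal X$ on $[0,T]$ and ends in $\mathcal S_0$. The rule may depend on $F$ and $x$.

**Lemma 6.** For small $\epsilon$, Algorithm 1 stops after at most $\epsilon^{-q-3}$ measurements. With probability at least $1-\epsilon$, the run is safe and $\mathcal S$ contains every $4\epsilon$-recoverable state.

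*Proof.* The process $g$ is Lipschitz in mean square. Hence all $\sigma_n$ are $C$-Lipschitz. Divide $\mathcal X$ into cells of diameter $c\epsilon/\Lambda$. If a cell contains $m$ measurements, comparison with their average gives $\sigma_n^2\le\epsilon^2/(2\Lambda^2)+\sigma^2/m$ on the cell. The total number of measurements is therefore at most $C(\Lambda/\epsilon)^{q+2}\le\epsilon^{-q-3}$.

For each $n$ and each grid point, the confidence bound fails with $\mathbb P_0$-probability at most $2qe^{-\Lambda^2/2q}$. A union bound, Lemma 1(i) and $\mathbb P\le C\mathbb P_0$ give $F\in\mathcal M_n$ for all $n$, with probability at least $1-\epsilon$. The run is then safe by construction. At termination, comparison with the grid point nearest to $y'$ gives
$$|H(y)-F(y)|\le3\epsilon+2\Lambda|y-y'|\qquad(H\in\mathcal M_n,\ y\in\mathcal D,\ y'\in\mathcal S). \tag{6}$$

Let $x$ be $4\epsilon$-recoverable. Let $N_t$ be the set of states that the disturbed solutions reach at time $t$. Let $\tau$ be the reciprocal of a large integer. We claim that $N_{T-j\tau}\subseteq\mathcal C^j$, which holds for $j=0$.

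Take $y\in N_{T-(j+1)\tau}$ with a history that leads to it, and apply the prescribed input for time $\tau$. The undisturbed continuation ends at some $y'\in N_{T-j\tau}\subseteq\mathcal S$. The solution of any model $H\in\mathcal M_n$ stays within $2(\Lambda+1)\tau$ of $y'$. By (6), for small $\tau$ it is a $4\epsilon$-disturbed continuation. So it stays in $\mathcal X$ and ends in $N_{T-j\tau}\subseteq\mathcal C^j$. This proves the claim, and hence $x\in\mathcal S$. ∎

It remains to determine how small $\epsilon$ must be for a system drawn from the prior. In the plane, a polynomial choice is enough.

**Lemma 7.** Let $q=2$, $f=0$ and $\eta=0$. There is an absolute constant $C_1$ such that, for small $\delta$, $\epsilon=\delta^{C_1}$ and every $|x|\le1-\delta$,
$$\mathbb P_0(E,\ x\in\mathcal R,\ x\text{ is not }4\epsilon\text{-recoverable})\le C\delta.$$

The proof is given in the appendix.

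**Theorem 2.** Let $q=2$, let Assumptions 1–3 hold, and let $f\in\mathcal H$. For small $\delta$, Algorithm 1 with $\eta=0$ and $\epsilon=\delta^{5C_1}$ uses at most $\delta^{-C}$ measurements. With probability at least $1-\delta$, all measurements lie in $\mathcal R$, and
$$\mathcal S\subseteq\mathcal R,\qquad\operatorname{vol}(\mathcal R\setminus\mathcal S)\le\delta.$$

*Proof.* Apply Lemma 7 with $\delta^5$ in place of $\delta$. By Lemma 1(iv) and Fubini's theorem, the states of $\mathcal R$ that are not $4\epsilon$-recoverable have expected volume at most $C\delta^{5/2}$. Markov's inequality and Lemma 6 give the result. ∎

The condition $f\in\mathcal H$ holds for the Matérn example whenever $f$ is smooth. For any kernel, it can be ensured by adding $f(x)^{\mathrm T}f(x')$ to $k$, which models uncertain gains in $f$.

## VI. Extension to Multiple Dimensions

By Theorem 1, Theorem 2 has no analogue for $q\ge3$ as long as the controller is fixed. We now allow a small correction. The key fact is that a random system is controllable from one input along all of its trajectories at once, with a polynomial margin.

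Let $\Phi_x(t)$ be the derivative of the flow of $F$ at $x$. Put
$$a_x(t)=\Phi_x(t)^{-1}b,\qquad G_x=\int_0^1a_x(t)a_x(t)^{\mathrm T}dt.$$

**Lemma 8.** Let $r\ge2q$. For small $\delta$, with probability at least $1-\delta/2$, we have $\|F\|_{C^r}\le2\log(1/\delta)$, and $G_x\succeq\delta^CI$ for every $x\in\mathcal A$ whose trajectory stays in $\mathcal X$ for unit time.

*Proof.* Define $b_0=b$ and $b_{j+1}=(Db_j)F-(DF)b_j$. Along the trajectory $\gamma$ from $x$, we have $a_x^{(j)}(t)=\Phi_x(t)^{-1}b_j(\gamma(t))$. Put $m=2q-1$ and
$$p=\det\sum_{j=0}^mb_jb_j^{\mathrm T}.$$
This is a polynomial in $J_xF$. It vanishes exactly when $b_0,\dots,b_m$ fail to span $\mathbb R^q$. We check that its zero set has codimension at least $q+1$.

Where $F(x)=0$, we have $b_j=(-DF)^jb$. Some matrix has $b$ as a cyclic vector, so $p=0$ is a nontrivial condition in addition to the $q$ conditions $F(x)=0$.

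Where $F(x)\ne0$, induction gives
$$b_j=-D^jF[F,\dots,F,b]+(\text{terms in derivatives of order}<j).$$
Evaluation at $(F,\dots,F,b)$ maps the symmetric $j$-linear maps onto $\mathbb R^q$. So $J_xF\mapsto(b_1,\dots,b_m)$ is a submersion. Modulo $b$, these vectors form a $(q-1)\times m$ matrix. Such matrices are rank deficient in codimension $m-q+2=q+1$.

Lemma 2, with $c\delta$ in place of $\delta$, now applies. On its event, for every unit vector $e$, the function $e^{\mathrm T}a_x$ has a derivative at zero of order at most $m$ and modulus at least $\delta^C$. By Gronwall's inequality, its derivative of order $m+1$ is at most $\delta^{-C}$ on $[0,1]$. Taylor's formula and equivalence of norms on polynomials of degree $m$ give
$$\|e^{\mathrm T}a_x\|_{L^2[0,t]}\ge c\,\delta^Ct^{m+1/2}-\delta^{-C}t^{m+3/2}.$$
Take $t$ to be a large enough fixed power of $\delta$. ∎

Let $\mathcal R_\eta$ be the set of states in $\mathcal R$ whose trajectory stays in $\{|x|\le1-\eta\}$. No condition is placed on how long these trajectories take to converge, or on how close they come to other basins.

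**Theorem 3.** Let $q\ge2$, and let Assumptions 1–3 hold with $r\ge2q$. For every $\eta\in(0,1)$ and small $\delta$, Algorithm 1 with $\epsilon=\eta\delta^{C_2}$ and a suitable $C_2=C_2(q)$ uses at most $\eta^{-q-3}\delta^{-C}$ measurements. With probability at least $1-\delta$, the run is safe and
$$\mathcal R_\eta\subseteq\mathcal S.$$

*Proof.* Work on the event of Lemma 8. Let $\gamma$ be the trajectory from $x\in\mathcal R_\eta$, and let $T$ be the first integer with $|\gamma(T)|\le r_0/2$. Then $\gamma(j)\in\mathcal A$ for all integers $j<T$. Given the deviation $e_j=y(j)-\gamma(j)$, apply
$$u(j+t)=-a_{\gamma(j)}(t)^{\mathrm T}G_{\gamma(j)}^{-1}e_j,\qquad0\le t\le1.$$
This input returns the linearized deviation to zero at time $j+1$.

Consider disturbances of size $4\epsilon$. By Lemma 8 and Gronwall's inequality, there is a $K=\delta^{-C}$ such that the input and the deviation on $[j,j+1]$ are at most $K(|e_j|+\epsilon)$, and
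$$|e_{j+1}|\le K(\epsilon+|e_j|^2),$$
as long as the solution stays in $\mathcal X$. Choose $C_2$ so that $4K^2\epsilon<\eta r_0/2$. Since $e_0=0$, induction gives $|e_j|\le2K\epsilon$ for all $j\le T$, however large $T$ is.

The input and the deviation thus remain below $\eta r_0/2$. The solution stays in $\mathcal X$ and ends in $\mathcal S_0$. So every state of $\mathcal R_\eta$ is $4\epsilon$-recoverable, and Lemma 6 completes the proof. ∎

## VII. Discussion

Theorems 1 and 3 can be compared directly. The trajectories used in Section IV stay in a fixed compact subset of $\mathcal X$. For small $\eta$, that proof therefore also shows that achieving $\mathcal R_\eta\subseteq\mathcal S\subseteq\mathcal R$ requires doubly exponentially many measurements. Certifying the same states under a slightly corrected controller requires only polynomially many.

The constant $c$ in Theorem 1 can be very small for a given prior. However, hard instances need not be rare. Consider the prior $F_0+\varsigma g$ with a small amplitude $\varsigma$, and take $\mu=\varsigma$ in the proof. With constant probability $\theta_*=O(\varsigma)$, and the parameter density on $W$ is then at least $c/\varsigma$. Every learner thus errs with a probability bounded below independently of $\varsigma$, until $n$ exceeds $\exp\exp(c\varsigma^{-1/2})$.

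Several questions remain. We have no matching upper bound for a fixed controller when $q\ge3$, and we have not optimized the exponents in Theorems 2 and 3. All bounds count the measurements of Assumption 3; they do not address the cost of computing (5). Theorem 3 also assumes that the input direction is known.

## VIII. Conclusion

Under a correct GP prior, the true ROA of a fixed controller can be learned safely from polynomially many measurements in the plane. In every higher dimension it requires at least doubly exponentially many, with or without safety. An arbitrarily small feedback through one input restores a polynomial bound for certification. Margin-free polynomial guarantees in higher dimensions therefore require either a structured prior or the freedom to adjust the controller.

## Appendix

### A. Average Sensitivity in the Plane

Identify $\mathbb R^2$ with $\mathbb C$. Put $\mathcal B=\{|y|\le r_0/2\}$, and fix $x\in\mathcal X\setminus\mathcal B$. Let $\gamma$ be the trajectory from $x$. Let $t_*$ be its hitting time of $\mathcal B$, with $t_*=\infty$ if it leaves $\mathcal X$ first or never hits $\mathcal B$. If $t_*<\infty$, then $\gamma$ is injective on $[0,t_*]$. Define
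$$w(t)=\int_0^t\exp\Big(\int_{t'}^t\operatorname{div}F(\gamma)\Big)|F(\gamma(t'))|^2\,dt'.$$
A subscript $\theta$ refers to the rotated field $e^{i\theta}F$.

**Lemma 9.** If $\|DF\|\le L$, then for every measurable $Y\subseteq\mathcal A$,
$$\int_{\{\theta\,:\,t_{*,\theta}<\infty\}}\int_0^{\min(T,t_{*,\theta})}\mathbf 1_Y(\gamma_\theta(t))\,w_\theta(t)\,dt\,d\theta\le C(1+LT)\operatorname{vol}Y.$$

*Proof.* By the variational equation, the Jacobian $\dot\gamma_\theta\wedge\partial_\theta\gamma_\theta$ vanishes at time zero and solves $\dot w=\operatorname{div}(e^{i\theta}F)\,w+|F|^2$. So it equals $w_\theta$. By the area formula, it suffices to show that each $y\ne x$ lies on at most $C(1+LT)$ of the arcs in question. We may restrict $\theta$ to a half-open interval of length $\pi$.

Consider one simple arc from $x$ to $y$. Let $\alpha=\arg(\gamma_\theta-x)$, and let $\beta$ be the direction of the tangent. Then $|\dot\beta|\le L$, and $\dot\alpha$ has the sign of $\sin(\beta-\alpha)$. The circular distance between $\alpha$ and $\beta$ starts at zero and has derivative at most $|\dot\beta|-|\dot\alpha|$ almost everywhere. So $\alpha$ has total variation at most $LT$. By time reversal, the same holds for $\arg(\gamma_\theta-y)$.

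Lift the arc by $\log\big((\gamma_\theta-x)/(\gamma_\theta-y)\big)$. The lift is a simple curve that runs from real part $-\infty$ to $+\infty$. We choose it so that its asymptotic heights are
$$\alpha_0+\theta\qquad\text{and}\qquad\alpha_1-\theta+2\pi m(\theta),$$
where $\alpha_0,\alpha_1$ do not depend on $\theta$ and $m(\theta)\in\mathbb Z$. The two heights differ by at most $2LT$. Hence $m(\theta)$ takes at most $C(1+LT)$ values.

If $\theta_0<\theta_1$, the lift for $\theta_1$ starts above the lift for $\theta_0$. Along the latter, the field $e^{i\theta_1}F$ points strictly to the upper side. So the lift for $\theta_1$ stays on that side. Comparing final heights gives $m(\theta_1)>m(\theta_0)$. Thus $m$ is injective, which proves the bound. ∎

### B. Proof of Lemma 7

On $E$, the set $\mathcal S_0$ is invariant under small disturbances. We may therefore assume that $r_0\le|x|\le1-\delta$. Put $L=1/\delta$. We choose
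$$K^{-1}\gg s\gg\ell^{-1}\gg\rho\gg\zeta\gg\epsilon$$
in this order, each a sufficiently large absolute power of $\delta$, and put $T=\ell^2$.

Apply Lemma 2 to $p=|F|^2+(\det DF\cdot\operatorname{tr}DF)^2$, whose zero set has codimension three. After discarding probability $C\delta$, the following hold:

- $\|F\|_{C^2}\le L$ and $|F(x)|>3s$.
- At all points of $\mathcal A$ with $|F|\le s$, the eigenvalues of $DF$ have real parts of modulus at least $\delta^C$, with $C$ independent of $s$.

We use a rotation-invariant $C^2$ norm and work on $E\cap\{t_*<\infty\}$. Since $f=0$, the fields $F$ and $e^{i\theta}F$ have the same law under $\mathbb P_0$. For any random set $Y\subseteq\mathcal A$ that is unchanged by this rotation, Lemma 9 gives
$$\mathbb E_0\Big[\mathbf 1\{\|F\|_{C^2}\le L,\ t_*<\infty\}\int_0^{\min(T,t_*)}\mathbf 1_Y(\gamma)\,w\,dt\Big]\le CLT\,\mathbb E_0\operatorname{vol}Y. \tag{7}$$
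The definition of $w$ also gives
$$w(t)\ge c\min(t,1/L)\,|F(\gamma(t))|^2,\qquad w(t')\ge w(t)\exp\int_t^{t'}\operatorname{div}F(\gamma)\quad(t'\ge t). \tag{8}$$

*Step 1: Long trajectories are unlikely.* Call $F$ *long* if $F\in E$, $\|F\|_{C^2}\le L$, $t_*<\infty$, and the speed is at least $s$ at $\ell$ times in $[1,t_*-1]$ that are at least one apart. Two of these times, $t_a<t_b$, satisfy $|\gamma(t_a)-\gamma(t_b)|\le C\ell^{-1/2}$. By $E$, the trajectory lies outside $\mathcal S_0$ up to time $t_*-1$.

Put $\tau=L^{-2}$. Consider the map that sends $(t,\vartheta)$ to the time-$t$ flow of $e^{i\vartheta}F$ from $\gamma(t_b-\tau)$. Its Jacobian at $(\tau,0)$ is at least $cs^2\tau$, and its $C^2$ norm for $|t|\le2\tau$ is at most $L^C$. By the inverse function theorem, it attains $\gamma(t_a)$ at a regular point with
$$|t-\tau|+|\vartheta|\le(L/s)^C\ell^{-1/2}\le\delta^3.$$
Here $\vartheta\ne0$, because $\gamma$ is injective.

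Replace the arc $\gamma[t_a,t_b-\tau]$ by the trajectory of $e^{i\vartheta'}F$ from $\gamma(t_a)$, where $\vartheta'$ is arbitrarily small and has the sign of $\vartheta$. Then readjust $(t,\vartheta)$ to close the curve. We obtain a closed, piecewise smooth curve $\Gamma$ through $\gamma(t_a)$ that avoids $\mathcal B$. Its tangent makes a nonzero angle with $F$, of constant sign and of size at most $\delta$.

Consider the winding number of $\Gamma$, with points of $\Gamma$ assigned the largest adjacent value. It is monotone along $\gamma$, and it changes at $t_a$. So its value at $x$ differs from its value on $\mathcal B$. It is nondecreasing along trajectories of $e^{i\theta}F$ for $\theta\in(\delta,\pi-\delta)$, and nonincreasing for $-\theta\in(\delta,\pi-\delta)$. On one of these two arcs, therefore, $t_{*,\theta}=\infty$.

Thus every angle $\theta$ for which $e^{i\theta}F$ is long has such an arc without long angles, either ahead of it or behind it. Within a quarter circle, the long angles of either kind have diameter at most $\delta$. All long angles together have measure at most $8\delta$. By rotation invariance, we may discard the long fields.

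*Step 2: Passages near equilibria.* A *passage* is a maximal time interval in $[0,t_*]$ on which the speed is below $s$. The speed exceeds $s$ at times $0$ and $t_*$, so it equals $s$ at both ends of a passage.

Let a passage begin at time $t_1$. By the eigenvalue bound, $|F|>s$ on the circle of radius $\sqrt s$ around $\gamma(t_1)$. The passage stays inside this circle, where $DF$ differs from its initial value by at most $L\sqrt s$. The velocity $v=F(\gamma)$ solves $\dot v=DF\,v$.

Suppose first that the real parts of the eigenvalues have the same sign. A quadratic Lyapunov function gives a norm, within a factor $K$ of the Euclidean one, in which $v$ grows throughout or decays throughout, at rate at least $1/K$. The passage then lasts at most $2K\log K$, and the speed stays above $s/K^2>\rho$.

Otherwise the eigenvalues are real and of opposite signs. Use eigencoordinates $(v_u,v_s)$ and their maximum norm $\|\cdot\|$, which is also within a factor $K$ of the Euclidean one. The cones $|v_u|\ge|v_s|$ and $|v_u|\ge2|v_s|$ are forward invariant. In the first cone, $|v_u|$ grows at rate at least $1/K$. Outside it, $|v_s|$ decays at rate at least $1/K$.

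In both cases, a passage ends or reaches speed $\rho$ within time $T_1=2K\log(K^2/\rho)$. Let $t'$ be the first time at which the speed is $\rho$, or $t_*$ if there is none. Since $F$ is not long,
$$t'\le(\ell+2)(T_1+2)\le T-1.$$

*Step 3: The speed rarely reaches $\rho$.* Suppose that it does. This happens in a passage of the second type, beginning at some $t_1\ge1/L$. Let $t_2\le t'$ be the first time in that passage with $\|v\|=K\rho$. Then $|v_u|\le|v_s|$ on $[t_1,t_2]$.

Let $e$ solve $\dot e=DF\,e$ with $e(t_1)=(1,0)$. In eigencoordinates, $|v\wedge e|\le Ks$ at $t_1$. The cone conditions give $|v\wedge e|\ge K\rho/2$ at $t_2$. By Liouville's formula,
$$\exp\int_{t_1}^{t_2}\operatorname{div}F(\gamma)\ge\rho.$$
By (8), on $[t_2,t_2+1/L]$ we have $w\ge cs^2\rho/L$. The speed there is at most $3K^2\rho<s$, so this interval precedes $t_*$.

Apply (7) with $Y=\{y\in\mathcal A:|F(y)|\le3K^2\rho\}$. The density of $F(y)$ is bounded, so $\mathbb E_0\operatorname{vol}Y\le CK^4\rho^2$. By Markov's inequality, the present case has probability at most $CL^3TK^4\rho/s^2\le\delta$. We discard it. From now on, $t_*\le T$ and the speed exceeds $\rho$.

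*Step 4: Sensitivity and clearance.* By (7) with $Y=\mathcal A$, we may assume that $\int_0^{t_*}w\le CLT/\delta$. By (8),
$$w(t)\le\bar w:=CL^3T/\delta\qquad\text{for }t\le t_*-L^{-2}.$$

Suppose that the minimum of $1-|\gamma|^2$ on $[0,t_*]$ is at most $\zeta$. It is attained at least $\delta/(4L)$ away from both endpoints. The second derivative is at most $4L^2$, so the trajectory spends time at least $\sqrt\zeta/L$ in $Y=\{y\in\mathcal A:1-|y|^2\le3\zeta\}$. During that time, $w\ge c\delta\rho^2/L$ by (8). By (7), this case has probability at most $CL^3T\sqrt\zeta/(\delta\rho^2)\le\delta$. We discard it as well, so that $\gamma$ keeps distance at least $\zeta/2$ from $\partial\mathcal X$.

*Step 5: Disturbed solutions.* Let $\mathbf n=iF(\gamma)/|F(\gamma)|$ be the unit normal. Write a $4\epsilon$-disturbed solution from $x$ as $\gamma(t)+\nu\,\mathbf n(t)$. These are local coordinates while $|\nu|\le c\rho/L$, and we continue them along the solution. The clock $t$ advances at rate $1+O((L|\nu|+\epsilon)/\rho)$, and
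$$\frac{d\nu}{dt}=A(t)\nu+O(\epsilon+L^2\nu^2/\rho),\qquad A=\mathbf n^{\mathrm T}DF\,\mathbf n=\operatorname{div}F-\frac{d}{dt}\log|F(\gamma)|.$$
The last identity gives
$$\int_0^t\exp\Big(\int_{t'}^tA\Big)dt'\le\frac{w(t)}{\rho^2}\le\frac{\bar w}{\rho^2}.$$
Variation of constants and a continuity argument now yield $|\nu|\le C\bar w\epsilon/\rho^2<\zeta/2$ up to $t=t_*-L^{-2}$.

The disturbed solution therefore stays in $\mathcal X$. Within time $2T$, it comes to within $1/L+\zeta$ of $\mathcal B$, so it enters $\mathcal S_0$ and remains there. Hence $x$ is $4\epsilon$-recoverable. The discarded events have total probability at most $C\delta$. ∎
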